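# How Many Checkpoints Are Enough? Storage–Work Trade-offs for Recovery with Noisy Diagnostics

Claude

*Autonomous unpublished manuscript*

## Abstract

A long workflow protects itself against silent faults by saving states and inspecting them. When inspection is noisy, any saved state may be corrupt. We determine how the work of completing $n$ stages depends on the number $k$ of checkpoints held at once. In our model, each execution of a stage fails independently with a fixed probability, and faults persist until rollback. Checks follow a known law and are independent given the state. An overwritten state can be regained only by fallible re-execution.

When all faults are equally and imperfectly detectable, the optimal work for fixed $k$ is $(1+o(1))(\kappa/D)\,n\log^{(k)}n/\log^{(k+1)}n$, where $\log^{(k)}$ is the $k$-fold logarithm and $\kappa,D$ are explicit. Linear work requires $\log^*n-O(1)$ checkpoints, and $\log^*n+O_\varepsilon(1)$ checkpoints come within a factor $1+\varepsilon$ of unlimited storage. When detectability varies between faults, one scalar recursion describes the trade-off up to factors polynomial in $k$ and the logarithm of the overhead. It gives exact work exponents for power-law detectability. All lower bounds cover every adaptive randomized controller.

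## 1 Introduction

An agent finishes a stage, runs a check, and sees it pass. To save the new state, it must overwrite an older one. If the check missed a fault, the overwritten state may have been the last correct one it had. More checking reduces this danger, and so does more storage. We ask for the exchange rate between them.

Anonymous (2026) studies the choice between inspection and rollback during one recovery. That paper separates false-clean from false-bad reports, models persistent hidden error modes, and finds experimentally that repairing a checker saves more than deeper planning. Its model keeps every checkpoint available and trusts replay. In a long workflow, storage is finite and replay uses the executor that made the original mistake. Recovery then happens many times, and each recovery determines what the next one can fall back on.

Two reference points are known. Certifying every stage by majority vote costs $O(n\log n)$ (see Liu et al., 2026). Rewinding protocols for noisy communication achieve constant overhead with about $\log n$ saved states (Efremenko et al., 2023; Fathollahi et al., 2024). The systems literature asks directly how many checkpoints silent errors require, and analyzes periodic schemes (Lu et al., 2013; Aupy et al., 2013). We know of no earlier lower bound for this question that covers arbitrary controllers.

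We prove three results. First, for equally detectable faults, each additional checkpoint applies another logarithm to the overhead, and we find the leading constant. Second, for any distribution of detectability, the achievable workflow length comes from iterating one function once per checkpoint. Third, for equally detectable faults and sufficiently light power laws, a constant number of extra checkpoints takes the overhead from arbitrarily large to nearly optimal. Table 1 summarizes the main cases. One inequality supplies all the lower bounds for limited storage.

**Table 1:** Optimal work and storage. The exponent $g$ is defined in Section 2.

| Faults | Work with fixed $k$ | Checkpoints for linear work |
|---|---|---|
| Uniform | $(1+o(1))\frac{\kappa}{D}\,n\frac{\log^{(k)}n}{\log^{(k+1)}n}$ | $\log^*n\pm O(1)$ |
| Power law, $g>1$ | $n^{1+1/(g+\cdots+g^k)+o(1)}$ | $\frac{\log\log n}{\log g}\pm O(1)$ |
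| Power law, $g<1$ | $n^{1+1/(g+\cdots+g^k)+o(1)}$ | No number suffices |

## 2 Stages, diagnostics, and the storage constraint

A *state* carries one hidden mark for each completed stage. Its *depth* is the number of marks, and the trusted initial state has none. A *step* appends an independent mark. With probability $1-p$ the mark is zero. Otherwise the step is faulty, and its mark is a *detectability* $\Theta$ drawn from a law $\mu$ on $(0,1]$. A state is *clean* when all its marks are zero. We assume $0<p<1$ and $\mu(\{1\})<1$.

A *check* passes with probability $q(F)$, where $F$ is the state's multiset of nonzero marks. Checks are independent given the marks. For a false-bad probability $\beta\in[0,1)$, we assume

$$
q(\varnothing)=1-\beta,\qquad q(F)\le(1-\beta)(1-\theta)\ \text{ for }\theta\in F,\qquad (1-\theta)q(F)\le q(F+\theta)\le q(F). \tag{1}
$$

One example is $q(F)=(1-\beta)\prod_{\theta\in F}(1-\theta)$, where each fault is exposed independently. Another is $q(F)=(1-\beta)(1-\max F)$, where only the most visible fault matters.

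**Controllers.** There are $k+1$ registers: a workspace and $k\ge1$ checkpoints. All begin in the initial state. A step or check on any register costs one unit. Copying a register or resetting it to the initial state is free. The controller knows the model, may randomize, and remembers every report. It cannot read marks or retrieve an overwritten state. It ends by committing one register.

Fix a risk cap $\delta\in(0,1)$. Let $W_k(n)$ be the least budget $T$ with which some controller commits a clean state of depth at least $n$ with probability at least $1-\delta$. Write $W_\infty(n)$ for unlimited storage. Constants $c,C>0$ may depend on the model and on $\delta$. Logarithms are natural, and $\log^*n$ is the number of logarithms needed to bring $n$ to at most one.

**How long a fault can hide.** Let $\mathrm{kl}$ denote Bernoulli relative entropy. Define

$$
\kappa=\log\frac1{1-p},\qquad D(\theta)=\mathrm{kl}\big(1-\beta,\,(1-\beta)(1-\theta)\big),
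$$

$$
S(t)=\mathbb E\,e^{-t\Theta^a},\qquad H(t)=\frac1{S(t)},\qquad a=\begin{cases}1&\beta=0,\\2&\beta>0.\end{cases} \tag{2}
$$

Roughly one fault in $H(t)$ survives a test of $t$ checks. The exponent $a$ reflects a classical fact: detection takes about $1/\theta$ checks without false alarms and about $1/\theta^2$ with them.

Faults are **uniform** if $\mu$ is a point mass at some $\theta<1$. A single fault then has false-clean probability $\alpha=(1-\beta)(1-\theta)>0$, and we write $D=\mathrm{kl}(1-\beta,\alpha)$. This includes the usual checker with two fixed error probabilities.

Faults follow a **power law** if $\mu((0,x])\asymp x^\gamma$ on $(0,1]$ for some $\gamma>0$. Then $H(t)\asymp t^g$ for $t\ge1$, where $g=\gamma/a$. This follows from $S(t)=\int_0^\infty e^{-y}\,\mathbb P(\Theta^a\le y/t)\,dy$.

## 3 Each checkpoint buys one logarithm

**Theorem 1 (Iterated-logarithm law).** *For uniform faults and every fixed $k\ge1$, as $n\to\infty$,*

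$$
W_k(n)=(1+o(1))\,\frac{\kappa}{D}\;n\,\frac{\log^{(k)}n}{\log^{(k+1)}n}.
$$

The executor enters only through $\kappa$, and the checker only through $D$. Storage determines the order of growth. With one checkpoint the optimal overhead has order $\log n/\log\log n$, which already improves on certifying each stage.

The two diagnostic errors play different roles. Setting $\beta=0$ leaves $D=\log(1/\alpha)$ finite, so the law persists. In the excluded case $\alpha=0$, one checkpoint gives linear work, because a step can be kept whenever its check passes. The need for storage therefore comes from false-clean reports.

### 3.1 Persistent blind spots

When $\Theta$ varies, a fault that passed earlier checks is likely to pass later ones. Its mark acts as a persistent hidden mode, drawn once per fault.

**Theorem 2 (General detectability).** *Assume (1). For $k\ge1$ and $w\ge2$, set*

$$
m_0=1,\qquad m_{i+1}=H(wm_i),\qquad \Lambda=k\log(kw).
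$$

*With constants independent of $k$, $w$ and $n$:*

1. *If $1\le n\le c\,m_k$, then $W_k(n)\le C\Lambda^2\,w\,m_k$.*
2. *If $n\ge C\Lambda\,m_k$, then $W_k(n)\ge c\,w\,n/\Lambda^2$.*

Up to powers of $\Lambda$ in length and overhead, $m_k$ is the longest workflow that can be completed at overhead $w$. A block of $m_i$ stages can afford $wm_i$ checks, and those checks let about one fault through per $H(wm_i)$ stages.

**Corollary 3 (Power-law exponents).** *For power-law faults and fixed $k$,*

$$
W_k(n)=n^{1+1/(g+g^2+\cdots+g^k)}(\log n)^{\pm O(1)}.
$$

*With unlimited storage, $W_\infty(n)=n^{\max\{1,1/g\}+o(1)}$.*

## 4 When more storage stops helping

**Theorem 4 (Storage threshold).** *Suppose faults are uniform, and put $k^*(n)=\log^*n$. Alternatively, suppose they follow a power law with $g>1$, and put $k^*(n)=\log\log n/\log g$. Then $W_\infty(n)/n$ has a finite limit. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $n$,*

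$$
k\ge k^*(n)+C_\varepsilon\ \Longrightarrow\ W_k(n)\le(1+\varepsilon)W_\infty(n),
$$

$$
k\le k^*(n)-C_\varepsilon\ \Longrightarrow\ W_k(n)\ge n/\varepsilon.
$$

The storage needed for any constant overhead is thus within an additive constant of the storage needed for nearly optimal overhead.

**When repairing the checker changes the exponent.** Take a power law with $1<\gamma<2$. If $\beta=0$, then $g>1$, and $O(\log\log n)$ checkpoints give linear work. For any fixed $\beta>0$, every controller needs $n^{2/\gamma-o(1)}$ work, even with unlimited storage. In this regime the advice of Anonymous (2026) to repair a brittle oracle becomes a polynomial separation.

## 5 Why planning cannot replace storage

A controller may rotate checkpoints, maintain independent branches, and use checks of descendants as evidence about ancestors. A lower bound must cover all these choices.

Say that a state $v$ *captures* an ancestor $u$ when every stored descendant of $u$ descends from $v$. If $v$ is faulty at that moment, all remaining work below $u$ is corrupt. With $k+1$ registers, the states on the committed path fall into $k+1$ ranks, and states of equal rank that are close in time are forced into early captures. An early capture happens before much evidence exists, so a long run of them is unlikely to stay clean.

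To quantify this, fix $\theta_0<1$ with $\mu((0,\theta_0])>0$. Put $C_0=0$ if $\beta=0$, and $C_0=1/\beta+1/(1-\theta_0)$ otherwise. For $t\ge1$ and $0<x<1$, define

$$
\sigma(t,x)=\frac p2\int_{(0,\theta_0]}\exp\Big(-tD(\theta)-C_0\theta\sqrt{t\log(1/x)}\Big)\,\mu(d\theta). \tag{3}
$$

**Theorem 5 (Capture inequality).** *Assume (1). Let $1=t_0,t_1,\dots,t_k$ be positive integers, each dividing the next, and let $x_0,\dots,x_k\in(0,1)$. Take $\sigma_0=p$ and $0<\sigma_i\le\sigma(t_i,x_i)$ for $i\ge1$. Let $y_i$ be positive integers with $(1-\sigma_i)^{y_i}\le x_i$.*

*For any controller with $k$ checkpoints and budget $T$, let $X$ be the committed depth if the committed state is clean, and zero otherwise. There is a random variable $Z\ge0$ such that*

$$
X\le T\sum_{i=0}^{k-1}\frac{y_i}{t_{i+1}}+\sum_{i=0}^k y_i+Z,\qquad \mathbb EZ\le3T\sum_{i=0}^k x_i. \tag{4}
$$

**The matching controllers.** The upper bounds use nested rounds. A round saves the workspace, runs several rounds of the level below, tests the result, and restores the saved state on rejection. Each level uses one checkpoint. For the constant in Theorem 1, the innermost level screens many short attempts cheaply and certifies only one.

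Appendix A proves Theorem 5. Appendix B analyzes nested rounds, and Appendix C derives the remaining results.

## 6 Related work and scope

**Checkpointing.** Young (1974) and Daly (2006) optimize checkpoint intervals for failures that are noticed at once. Lu et al. (2013) and Aupy et al. (2013) are closest to our question. They consider delayed detection and evaluate periodic schemes that retain the most recent checkpoints. Benoit et al. (2018) combine partial detectors with guaranteed verifications. We have no guaranteed verification, and we optimize over all retention and rollback rules.

**Backtracking under noise.** Feige et al. (1994) showed that backtracking can remove the logarithmic cost of certifying every decision. Our nested rounds adapt the hierarchical rewinding idea of Schulman (1992). Efremenko et al. (2023) and Fathollahi et al. (2024) obtain logarithmic memory overhead against adversarial communication errors, a setting that our theorems do not cover. Iterated logarithms also arise in communication complexity, where the limited resource is the number of rounds (Sağlam & Tardos, 2013). Our statistical tools are standard changes of measure and concentration bounds (Hoeffding, 1963; Cover & Thomas, 2006; Kaufmann et al., 2016). The new ingredient is the capture argument, which links those tools to the number of registers.

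**Agent workflows.** The emphasis on error direction and persistent modes comes from Anonymous (2026). Liu et al. (2026) obtain $O(n\log n)$ cost through majority checking. Zhao et al. (2026) study checkpoint spacing with a perfect segment verifier. Rohatgi et al. (2025) use backtracking to sample with imperfect process verifiers.

**Scope.** States are opaque here: a log that permits exact replay would count as additional storage. The fault and diagnostic laws are known and fixed as $n$ grows. Iterated logarithms grow very slowly, so Theorem 1 is not a numerical prediction for short workflows. We give no closed form for the limit in Theorem 4, and we do not decide whether linear work is possible at $g=1$.

Other fixed positive prices for steps and checks change work by at most a constant factor. The lower bounds also hold for expected work up to a constant factor, since truncating at $2/(1-\delta)$ times the mean leaves risk at most $(1+\delta)/2$.

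## 7 Conclusion

With fallible replay and noisy diagnostics, the checker determines a function $H$, and storage determines how many times it can be iterated. Nested rounds attain this limit up to the factors in Theorem 2. For uniform faults they attain the leading constant, and $\log^*n\pm O(1)$ checkpoints are necessary and sufficient for linear work.

## AI use statement

An AI system developed the results and wrote this paper. The proofs have not been formally verified.

## A Captures and the lower bound

We use the maximal Azuma–Hoeffding inequality. If each increment of a martingale lies, given the past, in an interval of length $B$, then the martingale rises by $z$ within $t$ steps with probability at most $\exp(-2z^2/(tB^2))$.

### A.1 Histories and captures

By conditioning on its random seed, we may assume the controller is deterministic. Pad its run to exactly $T$ paid operations. *Time $s$* is the moment after operation $s$ and the free moves that follow it. Draw independent marks $\vartheta_1,\dots,\vartheta_T$ in advance, with operation $j$ using $\vartheta_j$ if it is a step.

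A *node* is a state created by a step, and we name it by its creation time. The initial state is not a node. The report history $h_s$ determines the ancestry of all nodes created by time $s$, and which node each register holds.

Let $R_s(v)$ be the set of registers holding $v$ or a descendant of $v$ at time $s$. A strict descendant $v$ of a node $u$ is a *captor* of $u$ if $R_s(v)=R_s(u)\ne\varnothing$ for some $s$. The first such $s$ is its *capture time*.

Once $R_s(v)=R_s(u)$, steps, copies and resets preserve the equality. Two captors of $u$ therefore share a stored descendant at the later of their capture times. Hence **the captors of $u$ lie on one ancestral path**.

If $v$ lies between $u$ and a captor $v'$, then $R_s(v')\subseteq R_s(v)\subseteq R_s(u)$. Hence **capture times are nondecreasing along that path**.

For $s\ge v$, define the *doubt*

$$
d_s(v)=\mathbb P(\vartheta_v\ne0\mid h_s,\ \text{the parent of }v\text{ is clean}),
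$$

with value one if the conditioning event is null. A step produces no report, so $d_v(v)\ge p$. A captor is *$\sigma$-doubtful* if its doubt at its capture time is at least $\sigma$.

**Lemma 6 (Repeated captures).** *For each $j$, the probability that $j$ is a node with at least $y$ clean $\sigma$-doubtful captors is at most $(1-\sigma)^y$.*

*Proof.* List its $\sigma$-doubtful captors as $v_1,v_2,\dots$ in ancestral order. The clean ones form an initial segment. Let $E_l$ be the event that $v_l$ exists and is clean, and let $E_0$ be the whole space.

Capture times are nondecreasing, so $h_s$ determines whether $v_l$ has capture time $s$ and, if so, which node it is. The histories $h$ that end at this capture time are disjoint events. For each of them,

$$
\mathbb P(h,E_l)\le(1-\sigma)\,\mathbb P(h,\ \text{the parent of }v_l\text{ is clean})\le(1-\sigma)\,\mathbb P(h,E_{l-1}).
$$

Summing gives $\mathbb P(E_l)\le(1-\sigma)\mathbb P(E_{l-1})$. □

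### A.2 Young nodes remain in doubt

**Lemma 7 (Limited evidence).** *For each $j$, the probability that $j$ is a clean node with $d_s(j)<\sigma(t,x)$ at some time $s\le j+t$ is at most $2x$. Moreover, there are constants $c_1,C_1>0$ such that*

$$
\sigma(t,x)\ge c_1\,S\big(C_1t\log(e/x)\big). \tag{5}
$$

*Proof.* Write $\sigma=\sigma(t,x)$, and let $\psi(\theta)$ be the integrand in (3). Let $B$ be the event that $j$ is a node, its parent is clean, and its doubt falls below $\sigma$ by time $j+t$. Let $\nu$ be the first time the doubt falls below $\sigma$, capped at $\min\{j+t,T\}$. The event $B$ is determined by $h_\nu$ and the marks other than $\vartheta_j$.

Let $\mathbb P_\theta$ be the law with $\vartheta_j$ set to $\theta$, and put $I=\int\mathbb P_\theta(B)\,\mu(d\theta)$. Summing the definition of doubt over the histories $h_\nu$ gives

$$
pI\le\sigma\big(pI+(1-p)\mathbb P_0(B)\big).
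$$

Since $\sigma\le p$, it follows that

$$
I\le(\sigma/p)\,\mathbb P_0(B). \tag{6}
$$

Now fix $\theta\le\theta_0$ and condition on the other marks. Let $Q_s$ be the likelihood ratio of $h_s$ under $\mathbb P_\theta$ relative to $\mathbb P_0$. Only checks of $j$ or its descendants change it. By (1), such a check passes with some probability $q\le1-\beta$ under $\mathbb P_0$, and with probability $q'\in[(1-\theta)q,q]$ under $\mathbb P_\theta$.

If $\beta=0$, every factor of $Q_s$ is at least $1-\theta=e^{-D(\theta)}$. Thus $Q_\nu\ge\psi(\theta)$.

If $\beta>0$, every increment of $-\log Q_s$ lies in $[-\theta/\beta,\ \theta/(1-\theta_0)]$, an interval of length $C_0\theta$. Its conditional mean under $\mathbb P_0$ is

$$
\mathrm{kl}(q,q')\le\mathrm{kl}(q,(1-\theta)q)\le D(\theta).
$$

The last step is data processing, applied to the channel that retains a pass with probability $q/(1-\beta)$. Azuma–Hoeffding gives $\mathbb P_0(Q_\nu<\psi(\theta))\le x$.

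In both cases,

$$
\mathbb P_\theta(B)\ge\mathbb E_0[Q_\nu\mathbf 1_B]\ge\psi(\theta)\big(\mathbb P_0(B)-x\big).
$$

Integrating over $\theta\le\theta_0$ yields $I\ge(2\sigma/p)(\mathbb P_0(B)-x)$. With (6), this gives $\mathbb P_0(B)\le2x$. The event in the lemma has probability $(1-p)\mathbb P_0(B)$.

For (5), note that $D(\theta)\le C\theta^a$ on $(0,\theta_0]$. When $\beta=0$ this follows from $D(\theta)=-\log(1-\theta)$. When $\beta>0$ it follows from $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. Also $\theta\sqrt{t\log(1/x)}\le1+\theta^2t\log(1/x)$. Therefore

$$
\psi(\theta)\ge c\exp\big(-C_1t\theta^a\log(e/x)\big).
$$

The right side decreases in $\theta$. Its integral over $(0,\theta_0]$ is thus at least $\mu((0,\theta_0])$ times its full integral. □

### A.3 Proof of the capture inequality

*Proof of Theorem 5.* For $0\le i\le k$, split $\{1,\dots,T\}$ into consecutive *$i$-windows* of length $t_i$, the last possibly shorter. Let the whole run be the only $(k+1)$-window. These partitions are nested.

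Call a node *exceptional* if either of the following holds:

- For some $i\ge0$, it has at least $y_i$ clean $\sigma_i$-doubtful captors.
- For some $i\ge1$, it is clean and its doubt falls below $\sigma_i$ within $t_i$ operations of its creation.

Let $Z$ count the exceptional nodes. Lemmas 6 and 7 give $\mathbb EZ\le3T\sum_ix_i$.

Suppose the committed state is clean, and consider the $X$ nodes on its ancestral path. For such a node $v$, let $M_i(v)$ be the maximum of $|R_s(v)|$ over the $i$-window containing its creation time. Then $M_0(v)\ge1$ and $M_{k+1}(v)\le k+1$.

Define the *rank* of $v$ as the least $i\in\{0,\dots,k\}$ with $M_{i+1}(v)\le i+1$. By minimality, or by $M_0(v)\ge1$ when $i=0$, a node of rank $i$ satisfies

$$
M_i(v)\ge i+1\ge M_{i+1}(v).
$$

Fix an $(i+1)$-window. Consider the nonexceptional path nodes of rank $i$ created in it. Let $u$ be the first of them and $v$ any other. At some time $s$ in the $i$-window of $v$,

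$$
|R_s(v)|\ge i+1\ge|R_s(u)|.
$$

Since $R_s(v)\subseteq R_s(u)$, the two sets are equal. Thus $v$ captures $u$ fewer than $t_i$ operations after $v$ is created.

This captor is $\sigma_i$-doubtful. For $i\ge1$, that holds because $v$ is clean and nonexceptional. For $i=0$, the capture happens at creation, when the doubt is at least $p$.

Since $u$ is nonexceptional, there are at most $y_i-1$ choices of $v$. Each $(i+1)$-window therefore contains at most $y_i$ nonexceptional path nodes of rank $i$. There are at most $T/t_{i+1}+1$ such windows for $i<k$, and one for $i=k$. Summing proves (4). □

## B Tests and nested rounds

### B.1 Threshold tests

A *test* makes $s$ checks and accepts if the number of passes reaches a threshold. Let $\eta$ bound its probability of rejecting a clean state. Let $\alpha(\theta)$ be its acceptance probability when each check passes with probability $(1-\beta)(1-\theta)$. By (1), any state containing the mark $\theta$ is accepted with probability at most $\alpha(\theta)$. Put $\bar\alpha=\mathbb E\,\alpha(\Theta)$.

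**Lemma 8 (Available tests).** *Let $c_0=(1-\beta)^2/2$.*

1. *For all $s\ge1$ and $0<\eta\le1/e$, some test has $\bar\alpha\le e\,S(c_0s/\log(1/\eta))$.*
2. *For uniform faults and fixed $0<D'<D$, there are tests with $\bar\alpha\le e^{-D's}$ and $\eta\le e^{-cs}$, where $c>0$ depends on $D'$.*

*Proof.* If $\beta=0$, accept only when every check passes. A clean state is never rejected, and $\alpha(\theta)=(1-\theta)^s$. Both claims follow.

Let $\beta>0$. For the first claim, accept when the pass fraction is at least $1-\beta-\Delta$, where $\Delta^2=\log(1/\eta)/(2s)$. Hoeffding's inequality bounds false rejection by $\eta$. If $(1-\beta)\theta\ge2\Delta$, it also gives $\alpha(\theta)\le e^{-c_0s\theta^2}$. Otherwise $c_0s\theta^2/\log(1/\eta)<1$. In both cases,

$$
\alpha(\theta)\le e\cdot\exp\big(-c_0s\theta^2/\log(1/\eta)\big).
$$

Average over $\theta$.

For the second claim, choose a threshold fraction $z\in(\alpha,1-\beta)$ with $\mathrm{kl}(z,\alpha)\ge D'$. The Chernoff bounds give error probabilities at most $e^{-s\,\mathrm{kl}(z,\alpha)}$ and $e^{-s\,\mathrm{kl}(z,1-\beta)}$. □

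### B.2 Nesting and finishing

A *round* is a procedure that leaves either its starting state or a descendant in the workspace. It uses its own checkpoints. Let $t$ and $N$ be deterministic bounds on its work and its number of steps, with $N\le t$.

From a clean start, its *risk* $r$ is the probability of ending corrupt. Its *gain* $G$ is the expected increase in depth, counted as zero when it ends corrupt. Because $q$ ignores zero marks, the outcome has the same law from every clean start. A single step is a round with $t=N=1$ and $G=1-p$.

**Lemma 9 (Composition).** *Fix a round and an integer $b\ge1$.*

1. *Save the workspace, run the round $b$ times, apply a test, and restore on rejection. This is a round with one more checkpoint and*
$$
t'=bt+s,\qquad N'=bN,\qquad r'\le N'\bar\alpha,\qquad G'\ge bG\big(1-(b-1)r-\eta\big).
$$
2. *Suppose $bG\ge(1+\varepsilon)n$. Running the round $b$ times from the initial state gives a clean state of depth at least $n$, except with probability at most*
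$$
br+(1+1/\varepsilon)^2\,\frac N{bG}.
$$

*Proof.* Given the marks, the probability of accepting a corrupt state is at most $\sum\alpha(\theta)$, summed over the nonzero marks drawn. At most $bN$ marks are drawn, so $r'\le bN\bar\alpha$.

Couple the repetitions with $b$ independent outcomes from clean starts, agreeing up to the first corrupt outcome. Each repetition contributes expected progress $G(1-r)^{b-1}$ on the event that all are clean. Thus $G'\ge(1-\eta)bG(1-r)^{b-1}$, which proves the first claim.

For the second, some outcome is corrupt with probability at most $br$. The independent gains lie in $[0,N]$ and have mean $G$, so their sum has variance at most $bNG$. Apply Chebyshev's inequality with $bG-n\ge bG\varepsilon/(1+\varepsilon)$. □

## C Proofs of the trade-offs

### C.1 Uniform faults

*Proof of Theorem 1.* Write $L_j=\log^{(j)}n$, with $L_0=n$, and fix $0<\varepsilon<1/2$.

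**Lower bound.** Put every $x_i=1/L_k$. For $1\le i\le k$, let $t_i$ be the largest multiple of $t_{i-1}$ not exceeding $(1-\varepsilon)L_{k+1-i}/D$. Rounding changes $t_i$ by a factor $1+o(1)$.

Since $\log(1/x_i)=L_{k+1}=o(t_i)$, equation (3) gives

$$
\sigma_i:=\sigma(t_i,x_i)=e^{-(D+o(1))t_i}=L_{k-i}^{-1+\varepsilon+o(1)}.
$$

Take $y_0=\lceil L_{k+1}/\kappa\rceil$. For $i\ge1$, take $y_i=\lceil L_{k+1}/\sigma_i\rceil=L_{k-i}^{1-\varepsilon+o(1)}$. Then $\sum_iy_i=o(n)$. For $1\le i<k$, we have $y_i/t_{i+1}=L_{k-i}^{-\varepsilon+o(1)}=o(1/L_k)$.

With budget $T\le(1-2\varepsilon)(\kappa/D)\,nL_k/L_{k+1}$, Theorem 5 gives

$$
X\le\Big(\frac{1-2\varepsilon}{1-\varepsilon}+o(1)\Big)n+Z,\qquad\mathbb EZ=O(n/L_{k+1}).
$$

By Markov's inequality, the success probability tends to zero.

**Upper bound.** Put $s_i=\lceil(1+\varepsilon)L_{k+1-i}/D\rceil$. Lemma 8 supplies tests of these sizes with

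$$
\bar\alpha_i\le L_{k-i}^{-1-\varepsilon/2},\qquad\eta_i=o(1).
$$

Let $\ell=\lfloor(1-\varepsilon)L_{k+1}/\kappa\rfloor$. The first-level round saves its start and makes up to $\lceil L_k^{1-\varepsilon/2}\rceil$ attempts. Each attempt takes $\ell$ steps from the saved state and screens the result with a test of $\lceil L_k^{\varepsilon/4}\rceil$ checks from Lemma 8(2). The first attempt to pass its screen receives the test of size $s_1$ and is kept if accepted. In every other case the round restores its start.

From a clean start, an attempt is clean with probability at least $L_k^{-1+\varepsilon}$. With probability $1-o(1)$, a clean attempt occurs and no test errs. All attempts together cost $o(L_k)$. This round therefore uses one checkpoint and has

$$
t_1\sim s_1,\qquad G_1\sim\ell,\qquad r_1\le\bar\alpha_1.
$$

For $1\le i<k$, form level $i+1$ by Lemma 9, using $\lceil L_{k-i}\rceil$ repetitions and the test of size $s_{i+1}$. That test is an $O(1/t_i)=o(1)$ fraction of the work. Inductively,

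$$
t_i=O(L_kL_{k-1}\cdots L_{k+1-i})=L_{k-i}^{o(1)},\qquad L_{k-i}\,r_i\le L_{k-i}\,t_i\bar\alpha_i=o(1)
$$

for $1\le i\le k$. Hence $t_k/G_k\le(1+o(1))\,t_1/G_1$.

Finish with $b=\lceil(1+\varepsilon)n/G_k\rceil$ repetitions. For large $n$ we have $b\le n$, so $br_k=o(1)$. Also $N_k/(bG_k)\le t_k/n=o(1)$. The success probability tends to one, and the work is at most

$$
\Big(\frac{(1+\varepsilon)^2}{1-\varepsilon}+o(1)\Big)\frac\kappa D\,n\,\frac{L_k}{L_{k+1}}.
$$

Let $\varepsilon\to0$. □

### C.2 General detectability

*Proof of Theorem 2.* The sequence $m_i$ is nondecreasing, because $H$ is increasing and $H\ge1$.

**Upper bound.** Take $\eta=1/(4k)$ and $s_i=\lceil wm_{i-1}\log(4k)/c_0\rceil$. Lemma 8 gives $\bar\alpha_i\le e/m_i$.

Let $K\ge4e$ be a constant chosen below. Put $N_0=1$, and let $N_i$ be the largest power of two not exceeding $\max\{1,m_{i-1}/(Kk)\}$. Starting from a single step, form level $i$ with $b_i=N_i/N_{i-1}$ repetitions and the test of size $s_i$.

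If $b_i>1$, then $i\ge2$ and $N_i\le m_{i-1}/(Kk)$. In that case

$$
(b_i-1)r_{i-1}\le N_i\bar\alpha_{i-1}\le\frac1{4k}.
$$

If $b_i=1$, the left side is zero. Therefore $G_k\ge(1-p)N_k/2$. Since $N_i\ge m_{i-1}/(2Kk)$,

$$
\frac{t_k}{N_k}=1+\sum_{i=1}^k\frac{s_i}{N_i}\le CKwk^2\log(4k).
$$

Finish with

$$
b=\Big\lceil\frac{4n}{(1-p)N_k}\Big\rceil+\Big\lceil\frac{16}{(1-p)\delta}\Big\rceil
$$

repetitions. Then $bG_k\ge2n$, and the second error term in Lemma 9, with $\varepsilon=1$, is at most $\delta/2$.

We have $bN_k\le C'(n+m_k/K)$, where $C'$ depends only on $p$ and $\delta$. For $n\le cm_k$, this gives $br_k\le eC'(c+1/K)$. Choose $K$ large and $c$ small to make this at most $\delta/2$. The work $bt_k$ is at most $C\Lambda^2wm_k$.

**Lower bound.** Put $\lambda=\log(kw)$ and every $x_i=1/(kw)$. By (5), $\sigma(t,x_i)\ge c_1S(C_2t\lambda)$ for a constant $C_2$. If $w<C_2\lambda$, the claim follows from $W_k(n)\ge n$.

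Otherwise let $t_i$ be the largest power of two not exceeding $wm_{i-1}/(C_2\lambda)$. We may take $\sigma_i=c_1/m_i$ for $i\ge1$. For all $i\ge0$, take $y_i=\lceil\lambda/\sigma_i\rceil\le C\lambda m_i$. Theorem 5 gives

$$
X\le C\,Tk\lambda^2/w+C\Lambda m_k+Z,\qquad\mathbb EZ\le6T/w.
$$

Suppose $n$ exceeds a large constant times $\Lambda m_k$, and $T\le cwn/\Lambda^2$ with $c$ small. The first two terms then total at most $n/2$. Hence $\mathbb P(X\ge n)\le12T/(wn)<1-\delta$. □

*Proof of Corollary 3.* Put $\Gamma=g+\cdots+g^k$. For fixed $k$, induction gives $m_k\asymp w^\Gamma$. Apply the upper bound of Theorem 2 with $w=Cn^{1/\Gamma}$, and the lower bound with $w=c(n/\log n)^{1/\Gamma}$. Letting the fixed value of $k$ grow gives the upper bound on $W_\infty$.

For the lower bound on $W_\infty$, let the controller end by resetting every register except the committed one. Every node on the committed path has then captured all its ancestor nodes by time $T$.

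Apply Lemmas 6 and 7 with $t=T$, $x=T^{-2}$, $\sigma=\sigma(T,x)$ and $y=\lceil2\log T/\sigma\rceil$. A union bound over nodes shows that $X\le y$, except with probability $3/T$. By (5), $y=O(T^g\log^{g+1}T)$. Thus $W_\infty(n)\ge n^{1/g-o(1)}$. Also $W_\infty(n)\ge n$. □

### C.3 The storage threshold

Throughout this subsection, one of the two hypotheses of Theorem 4 holds. In both cases $H(t)\ge t^{1+c}$ for large $t$.

**Lemma 10 (Counting levels).** *Suppose $z_1$ is sufficiently large and*

$$
\frac{H(z_i/\log^3z_i)}{\log^3z_i}\le z_{i+1}\le H(z_i\log^3z_i)\,\log^3z_i.
$$

*Then $z_{i+1}\ge8z_i$ and $\sum_i1/\log z_i\le C/\log z_1$. The first index with $z_i\ge n$ is $k^*(n)+O(1)$, where the last constant may depend on $z_1$.*

*Proof.* For a power law, $\log z_{i+1}=g\log z_i+O(\log\log z_i)$. Thus $\log z_i$ grows at least geometrically, which gives the first two claims. The relative errors $\log\log z_i/\log z_i$ are then summable, so $\log z_i\asymp g^i$.

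For uniform faults, $H(t)=e^{\theta^at}$. For large $z_i$, this gives $\sqrt{z_{i+1}}\ge\exp(\sqrt{z_i})$ and $z_{i+1}^2\le\exp(z_i^2)$. The first two claims follow, and $\log^*z_i=i+O(1)$. □

**Lemma 11 (Preserving a rate).** *For every $\varepsilon>0$ there is $u_0$ with the following property. Suppose a round uses finitely many checkpoints, has work at most an integer $u\ge u_0$, and has gain $G>0$. Then there is a constant $C'$ such that $W_k(n)\le(1+\varepsilon)nu/G$ for all large $n$ and all $k\ge k^*(n)+C'$.*

*Proof.* Call the given round level zero, and put $b_1=1$ and $u_1=u$. Level $i$ runs level $i-1$ a total of $b_i$ times, using work at most $u_i$. It then applies a test with $s_i=\lceil u_i/\log u_i\rceil$ and $\eta_i=1/u_i$. Define

$$
t_i=u_i+s_i,\qquad A_i=e\,S\Big(\frac{c_0u_i}{\log^2u_i}\Big),\qquad b_{i+1}=\Big\lfloor\frac1{t_iA_i\log u_i}\Big\rfloor,\qquad u_{i+1}=b_{i+1}t_i.
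$$

Lemmas 8 and 9 give $r_i\le t_iA_i$, so $b_{i+1}r_i\le1/\log u_i$. For large $u$, we have $b_{i+1}\ge2$ and

$$
u_{i+1}\asymp H(c_0u_i/\log^2u_i)/\log u_i.
$$

Lemma 10 therefore applies to $(u_i)$. The relative losses from testing time, false rejection and inner corruption sum to $O(\sum_i1/\log u_i)$. Hence every level satisfies

$$
\frac{G_i}{t_i}\ge\Big(1-\frac C{\log u}\Big)\frac Gu. \tag{7}
$$

Stop at the first $j$ with $u_j\ge n/\log n$. Then $j\le k^*(n)+O(1)$. Reduce $b_j$ to the least value that preserves $u_j\ge n/\log n$, and define the last test from the new $u_j$. This does not increase $b_jr_{j-1}$, and $u_j$ still exceeds $u_{j-1}$. Thus (7) still holds, with a larger constant.

Now $n/\log n\le u_j\le3n/\log n$. It follows that $t_j=o(n)$ and $A_j=o(1/n)$.

Finish with $b=\lceil(1+\varepsilon/2)n/G_j\rceil$ repetitions. By (7), the work $bt_j$ is at most $(1+\varepsilon)nu/G$ when $u_0$ and $n$ are large. Both error terms in Lemma 9 vanish, since $br_j\le bt_jA_j=o(1)$ and $N_j/(bG_j)\le t_j/n=o(1)$. The construction uses $j$ checkpoints beyond those of the given round. □

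*Proof of Theorem 4.*

**Too few checkpoints.** Choose a large constant integer $t_1$. Put $x_0=1/t_1$ and $y_0=\lceil\log t_1/\kappa\rceil$. For $i\ge1$, put

$$
x_i=1/t_i,\qquad\sigma_i=c_1S\big(C_1t_i\log(et_i)\big),\qquad y_i=\lceil\log t_i/\sigma_i\rceil.
$$

Let $t_{i+1}$ be the least multiple of $t_i$ that is at least $y_i\log t_i$. Lemma 10 applies to $(t_i)$.

If $k\le k^*(n)-C_\varepsilon$, with $C_\varepsilon$ large in terms of $t_1$, then $t_{k+2}\le n$. Since $y_i\le t_{i+1}$, we obtain $\sum_{i\le k}y_i\le2t_{k+1}\le n/4$. Theorem 5 now gives

$$
X\le\frac{CT}{\log t_1}+\frac n4+Z,\qquad\mathbb EZ\le\frac{9T}{t_1}.
$$

For $T\le n/\varepsilon$ and $t_1$ sufficiently large, $\mathbb P(X\ge n)\le18/(\varepsilon t_1)<1-\delta$. This proves the second implication.

**The rate with unlimited storage.** Consider the largest depth of any clean state created within $t$ operations. Let $f(t)$ be the supremum of its expectation over controllers with unlimited storage. Put $\rho=\inf_{t\ge1}f(t)/t$.

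Fix $t$ and split any run into windows of $t$ operations. Let $X_j\in[0,t]$ be the largest number of nodes from window $j$ on the ancestral path of one clean state. Every clean state has depth at most $\sum_jX_j$.

Condition on everything before window $j$, including the marks. A new controller can imitate that window. It replaces each stored clean state by the initial state, and privately simulates operations on already corrupt states and their descendants. The largest clean depth it creates has the conditional law of $X_j$. Thus $\mathbb E[X_j\mid\text{past}]\le f(t)$.

By Azuma–Hoeffding, a run of length $T$ has $\sum_jX_j\le(f(t)/t+o(1))T$ with probability $1-o(1)$, uniformly over controllers. Taking the infimum over $t$ gives

$$
\liminf_{n\to\infty}W_\infty(n)/n\ge1/\rho. \tag{8}
$$

Lemma 11, applied to a single step, gives $W_\infty(n)=O(n)$. Therefore $\rho>0$.

**Attaining that rate.** Fix $0<\zeta<\rho/2$ and a large $t$. Choose a controller whose expected largest clean depth is at least $\rho t-1$. Build a round by running this controller from the round's starting state and retaining every state it creates. This uses $t+O(1)$ checkpoints.

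Put $d=\lceil\zeta t\rceil$. A *candidate* is a state whose relative depth is a multiple of $d$ and which has a descendant $d$ levels deeper. Distinct candidates have disjoint paths of $d$ new nodes directly below them, so there are at most $1/\zeta$ candidates. If the deepest clean state has relative depth $Y\ge d$, some clean candidate has relative depth at least $Y-2d$.

Test every candidate with $\lceil t/\log t\rceil$ checks and $\eta=1/t$. Return the deepest accepted candidate, or the starting state if none is accepted. At most $t$ marks were drawn. By Lemma 8, the probability that any test errs is at most

$$
\zeta^{-1}\Big(\frac1t+t\,e\,S\big(c_0t/\log^2t\big)\Big)=o(1).
$$

As $t\to\infty$, this round has work $(1+o(1))t$ and gain at least $(\rho-2\zeta-o(1))t$.

Fix $\zeta$ small and then $t$ large, both independently of $n$, and apply Lemma 11. For every $\varepsilon>0$, this gives $W_k(n)\le(1+\varepsilon)n/\rho$ whenever $k\ge k^*(n)+C_\varepsilon$ and $n$ is large. Together with (8), it shows that $W_\infty(n)/n\to1/\rho$. Rescaling $\varepsilon$ proves the first implication. □
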